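# A Short Proof of the Convergence of the Variable Metric Algorithm

Claude

*Autonomous unpublished manuscript*

Powell (1971) proved that the variable metric algorithm with exact line searches converges, at least at a linear rate, if the objective function has a continuous second derivative matrix whose eigenvalues are bounded below by a positive constant. When this matrix also satisfies a Lipschitz condition at the minimum, he proved that the convergence is super-linear, and that the matrices of the algorithm and their inverses are bounded. This paper derives all these results, under the same conditions, from one identity. The identity is found by evaluating a trace in two bases that differ in a single vector.

## 1. The Algorithm and its Known Theory

The variable metric, or DFP, algorithm of Davidon (1959) and Fletcher & Powell (1963) seeks the minimum of a function $F(x)$ of $n$ real variables. It starts from any point $x_1$ and any symmetric positive definite matrix $H_1$. Let $g_k$ be the gradient of $F$ at $x_k$. The calculation stops if $g_k=0$. Otherwise $x_{k+1}$ is the point that minimizes $F$ on the line through $x_k$ with direction $-H_kg_k$, and we write

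$$\delta_k=x_{k+1}-x_k=-\lambda_kH_kg_k,\qquad \gamma_k=g_{k+1}-g_k. \tag{1}$$

When only one iteration is involved we drop the subscript $k$, and mark quantities with subscript $k+1$ by a star. The next matrix is

$$H^*=H-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma}+\frac{\delta\delta^T}{\delta^T\gamma}. \tag{2}$$

Under the conditions of Section 2 the line search has a unique solution. It has $\lambda>0$ and

$$g^{*T}\delta=0,\qquad g^{*T}Hg=0. \tag{3}$$

Hence $\delta^T\gamma=\lambda g^THg>0$, so formula (2) is well defined. By the Schwarz inequality, its first two terms give a non-negative quadratic form that vanishes only on multiples of $\gamma$. The third term is positive on the non-zero multiples, so $H^*$ is positive definite. Until the last theorem, the only other facts that we take from formula (2) are

$$H^*\gamma=\delta,\qquad\text{and}\qquad H^*v=Hv\ \text{ whenever }\ v^TH\gamma=v^T\delta=0. \tag{4}$$

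Powell (1971) establishes convergence by estimating the traces of $H_k$ and $H_k^{-1}$ separately. He then bounds the matrices by an infinite product, and obtains the super-linear rate from a further recurrence in the Frobenius norm. The shortest later route that I know begins with the theorem of Dixon (1972), which allows formula (2) to be replaced by the BFGS formula. One then uses the trace and determinant of the BFGS matrices, as in Powell (1976) and Byrd & Nocedal (1989). Jin, Jiang & Mokhtari (2024) obtain explicit linear and super-linear rates in this way.

The present proof needs no change of algorithm, no determinant, no updating formula for $H_k^{-1}$, and no estimate of $\lambda_k$. It assumes no result from the papers cited, but it borrows several ideas. The change of variables in Section 2 and the counting argument in Theorem 1 are Powell's, and his equation (37) is a recurrence for the part of our quantity $\Phi_k$ that involves $H_k^{-1}$. Using one measure of error for both rates follows Byrd & Nocedal.

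The closest work may be that of Ritter (1979). As I recall it, he expresses the matrices in conjugate bases, and studies the super-linear rate through the sum of the traces of a scaled matrix and its inverse. I have not been able to check the details, so Lemma 3 may be implicit there, and I claim neither device as new. The contribution of this paper is the short argument in which Lemmas 2 and 3 deliver both rates directly.

## 2. The Conditions on $F(x)$, and Three Lemmas

Let $g(x)$ and $G(x)$ be the gradient and the second derivative matrix of $F$. We use the Euclidean vector norm and the matrix norm that it induces.

**Condition A.** *The matrix $G(x)$ is continuous on $\mathbb R^n$, and its eigenvalues are everywhere at least $\varepsilon$, where $\varepsilon>0$.*

By Taylor's theorem, this condition implies that, for all $x$ and $z$,

$$F(z)\ge F(x)+g(x)^T(z-x)+\tfrac12\varepsilon\|z-x\|^2. \tag{5}$$

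Thus $F$ has a unique minimizer $\xi$, and a unique minimizer on every line. Also the set $S=\{x:F(x)\le F(x_1)\}$, which contains all the iterates, is compact and convex. We let $M$ be the greatest value of $\|G(x)\|$ on $S$. The next condition is used only in Theorems 2 and 3.

**Condition B.** *There is a constant $L$ such that $\|G(x)-G(\xi)\|\le L\|x-\xi\|$ for all $x\in S$.*

These are Powell's conditions, except that he writes the second one element by element, which alters only the value of $L$.

We may suppose that $G(\xi)=I$. Indeed, let $P=G(\xi)^{1/2}$ and take $Px$ as the vector of variables. Then $\delta,g,\gamma,H$ are replaced by $P\delta,P^{-1}g,P^{-1}\gamma,PHP$, which preserves equations (1) and (2). Function values are unchanged and norms change by bounded factors, so our conditions and conclusions are affected only in their constants.

If the algorithm stops, then it has found $\xi$ after finitely many strict reductions in $F$, and nothing remains to be proved. We therefore suppose from now on that every $g_k$ is non-zero. We define

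$$f_k=F(x_k)-F(\xi),\qquad \eta_k=\frac{\|\gamma_k-\delta_k\|}{\|\delta_k\|},\qquad r_k=\frac{\|g_{k+1}\|}{\varepsilon\|\delta_k\|}.$$

The first lemma collects standard consequences of convexity, and shows that an iteration makes good progress when $r_k$ is small.

**Lemma 1.** *Under Condition A, for all $k$ and $x$,*

$$\varepsilon\|\delta_k\|^2\le\delta_k^T\gamma_k,\qquad \|\gamma_k\|\le M\|\delta_k\|, \tag{6}$$

$$\tfrac12\varepsilon\|x-\xi\|^2\le F(x)-F(\xi)\le\|g(x)\|^2/(2\varepsilon), \tag{7}$$

$$f_{k+1}\le r_k^2\,(f_k-f_{k+1}). \tag{8}$$

*Proof of Lemma 1.* The bounds (6) follow from the equation

$$\gamma_k=\Big[\int_0^1G(x_k+t\delta_k)\,dt\Big]\delta_k, \tag{9}$$

in which the matrix has its eigenvalues in $[\varepsilon,M]$. The left part of (7) is inequality (5) based at $\xi$, and the right part comes from minimizing each side of (5) over $z$. Finally, (5) based at $x_{k+1}$, together with (3), gives $f_k-f_{k+1}\ge\frac12\varepsilon\|\delta_k\|^2$, while (7) gives $f_{k+1}\le\frac12\varepsilon r_k^2\|\delta_k\|^2$. These two bounds imply (8). ∎

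Let $\theta_k$ be the angle between $g_{k+1}$ and $H_kg_{k+1}$, that is, between the new gradient and its image under the *old* matrix. This angle is less than $\pi/2$ because $H_k$ is positive definite.

**Lemma 2.** *Under Condition A, for all $k$,*

$$\varepsilon r_k\le\eta_k+M\tan\theta_k. \tag{10}$$

*Proof of Lemma 2.* The vector $Hg^*$ is a positive multiple of $g^*+z$, where $z^Tg^*=0$ and $\|z\|=\|g^*\|\tan\theta$. By (3), $g^*+z$ is orthogonal to $g$, and $g^*$ is orthogonal to $\delta$. Hence

$$\|g^*\|^2=(g^*+z)^Tg^*=(g^*+z)^T\gamma=g^{*T}(\gamma-\delta)+z^T\gamma.$$

The Schwarz inequality now gives $\|g^*\|\le\|\gamma-\delta\|+\|\gamma\|\tan\theta$. Dividing by $\|\delta\|$ and using (6), we obtain (10). ∎

It remains to control the angles. For vectors with $u^Tv>0$ we define

$$D(u,v)=\frac{\|u-v\|^2}{u^Tv}=\frac{\|u\|^2+\|v\|^2}{u^Tv}-2,$$

and we put

$$\Phi_k=\operatorname{Tr}\,(H_k+H_k^{-1}-2I)-D(g_k,H_kg_k).$$

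**Lemma 3.** *Under Condition A, for all $k$, we have $\Phi_k\ge D(g_{k+1},H_kg_{k+1})\ge0$ and*

$$\Phi_{k+1}=\Phi_k+D(\gamma_k,\delta_k)-D(g_{k+1},H_kg_{k+1}). \tag{11}$$

*Proof of Lemma 3.* Let $A$ be symmetric and positive definite. Call non-zero vectors $v_1,\dots,v_n$ an $A$-conjugate basis if $v_i^TAv_j=0$ for $i\ne j$. For such a basis $A^{-1}=\sum_i v_iv_i^T/(v_i^TAv_i)$, because both sides map each $Av_j$ to $v_j$. Multiplying on the left and right by $I-A$ and taking the trace, we find

$$\operatorname{Tr}\,(A+A^{-1}-2I)=\sum_{i=1}^nD(v_i,Av_i). \tag{12}$$

By (3), the vectors $g$ and $g^*$ are $H$-conjugate, so they can be extended to an $H$-conjugate basis $g,g^*,v_3,\dots,v_n$. Each $v_i$, $i\ge3$, is orthogonal to $Hg$ and $Hg^*$, and hence to $\delta$ and $H\gamma$. Thus (4) gives $H^*v_i=Hv_i$. Since also $g^{*T}H^*\gamma=g^{*T}\delta=0$, the vectors $\gamma,g^*,v_3,\dots,v_n$ form an $H^*$-conjugate basis. Applying (12) to the two bases yields

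$$\Phi=D(g^*,Hg^*)+\sum_{i=3}^nD(v_i,Hv_i),\qquad \Phi^*=D(\gamma,\delta)+\sum_{i=3}^nD(v_i,Hv_i).$$

The sum is non-negative and is the same in both equations, which gives both assertions. ∎

The inequality $\|u\|^2+\|v\|^2\ge2\|u\|\|v\|$ shows that $D(g_{k+1},H_kg_{k+1})\ge2(\sec\theta_k-1)$, and (6) shows that $D(\gamma_k,\delta_k)\le\eta_k^2/\varepsilon$. Summing (11) therefore gives

$$\Phi_{k+1}+2\sum_{j=1}^k(\sec\theta_j-1)\le\Phi_1+\frac1\varepsilon\sum_{j=1}^k\eta_j^2, \tag{13}$$

where every term on the left is non-negative.

## 3. The Three Convergence Theorems

We use inequality (13) twice. Because $\eta_k$ is bounded, it gives linear convergence. Under Condition B, linear convergence makes $\sum\eta_k^2$ finite, and then the same inequality gives super-linear convergence.

**Theorem 1.** *If Condition A holds, then the points $x_k$ generated by the algorithm converge to $\xi$. Moreover there is a number $\mu<1$, independent of $k$, such that*

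$$F(x_{k+1})-F(\xi)\le\mu^k\,[F(x_1)-F(\xi)]. \tag{14}$$

*Proof of Theorem 1.* By (6) we have $\eta_j\le M+1$, so (13) bounds $\sum_{j=1}^k\sec\theta_j$ by a constant multiple of $k$. Since $\tan\theta_j\le\sec\theta_j$, Lemma 2 provides a constant $C$ such that

$$\sum_{j=1}^kr_j\le Ck\qquad\text{for all }k.$$

Hence $r_j\le2C$ for at least half of the indices $j\le k$. For these indices (8) gives $f_{j+1}\le\mu^2f_j$, where $\mu^2=4C^2/(1+4C^2)$, and for the others $f_{j+1}\le f_j$. This establishes (14), and then (7) shows that $x_k\to\xi$. ∎

This result comprises Powell's Theorems 1 and 2. (His inequality (47) has $x_k$ in place of $x_{k+1}$, a slip of indexing that is visible when $k=1$.) The next result is his Theorem 4.

**Theorem 2.** *If Conditions A and B hold, and the algorithm does not stop at $\xi$, then $\|x_{k+1}-\xi\|/\|x_k-\xi\|\to0$.*

*Proof of Theorem 2.* On the segment from $x_k$ to $x_{k+1}$ we have $F(x)\le F(x_k)$, so (7) gives $\|x-\xi\|^2\le2f_k/\varepsilon$ there. Since $G(\xi)=I$, equation (9) and Condition B imply $\eta_k^2\le2L^2f_k/\varepsilon$. Thus $\sum\eta_k^2$ is finite by Theorem 1.

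The right-hand side of (13) is now bounded, so $\sec\theta_k\to1$, and Lemma 2 gives $r_k\to0$. By (7),

$$\|x_{k+1}-\xi\|\le\|g_{k+1}\|/\varepsilon=r_k\|\delta_k\|\le r_k\big(\|x_{k+1}-\xi\|+\|x_k-\xi\|\big).$$

Once $r_k<1$, the ratio in the theorem is therefore at most $r_k/(1-r_k)$, which tends to zero. ∎

The proof of convergence and of its rate is now complete. Powell's Theorem 3, which bounds the matrices, has not been needed, but we can recover it as a consequence.

**Theorem 3.** *If Conditions A and B hold, then the matrices $H_k$ and $H_k^{-1}$ are uniformly bounded.*

*Proof of Theorem 3.* The previous proof shows that $r_k\to0$ and, through (13), that $\Phi_k+2\le K$ for some constant $K$. Write

$$a=g^THg,\qquad b=g^{*T}Hg^*,\qquad u=\|g\|^2/a,\qquad w=\|Hg\|/\sqrt a.$$

Then $\operatorname{Tr}(H+H^{-1})=\Phi+2n-2+u+w^2$, so it suffices to bound the sequences $u_k$ and $w_k$.

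Lemma 3 gives $\|g^*\|^2+\|Hg^*\|^2\le Kb$. Consequently $b^2\le\|g^*\|^2\|Hg^*\|^2\le Kb\|g^*\|^2$, so $b\le K\|g^*\|^2$. Also $\varepsilon\|\delta\|^2\le\delta^T\gamma=-\delta^Tg$ implies $\varepsilon\|\delta\|\le\|g\|$, so $\|g^*\|\le r\|g\|$. Together these bounds give $b/a\le Kr^2u$.

By (3) we have $\gamma^TH\gamma=a+b$ and $\gamma^THg^*=b$. Hence formula (2) gives

$$H^*g^*=\frac{b\,Hg+a\,Hg^*}{a+b},\qquad a^*=g^{*T}H^*g^*=\frac{ab}{a+b}.$$

It follows that

$$u^*=\frac{\|g^*\|^2}{a}+\frac{\|g^*\|^2}{b}\le r^2u+K,$$

and, because $a^*\le b$, that

$$w^*=\sqrt{a^*}\,\Big\|\frac{Hg}{a}+\frac{Hg^*}{b}\Big\|\le\sqrt{b/a}\;w+\sqrt K\le r\sqrt{Ku}\;w+\sqrt K.$$

A non-negative sequence satisfying $z_{k+1}\le c_kz_k+c$ with $c_k\to0$ is bounded, since $z_{k+1}\le\max(z_k,2c)$ as soon as $c_k\le\frac12$. We apply this remark first to $u_k$ and then to $w_k$. ∎

## 4. Discussion

The proof is short because of the term that is subtracted in the definition of $\Phi_k$. Among the matrices that satisfy (4), the only freedom lies in the image of $g^*$. The subtracted term removes exactly the contribution of that image to the trace (12), so the details of the update never have to be calculated.

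For the same reason, the proofs of Theorems 1 and 2 apply unchanged to any update that satisfies (4) and keeps the matrices symmetric and positive definite. This includes the BFGS formula and every other positive definite member of Broyden's family. That extension is known from Dixon's theorem, but here it needs no separate argument. Our proof of Theorem 3 is specific to formula (2).

Condition B serves only to make $\sum\eta_k^2$ finite, so a Hölder condition at $\xi$ with any positive exponent would do equally well. A similar observation is made by An (2026) for a method based on the BFGS formula.

Exact line searches are used in all three lemmas. Liu, Wang, Wen, Yuan & Zhang (2026) show that, under Condition A, the algorithm can fail to converge if the searches are required to satisfy only the strong Wolfe conditions. Further, an example of Liu, Li & Wen (2026) shows that Theorem 2 cannot be strengthened to $\|x_{k+1}-\xi\|=O(\|x_k-\xi\|^p)$ for some $p>1$, even when $F$ is infinitely differentiable.
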